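# What K rounds of coordination can guarantee in nonlinear distributed MPC: The exact limit of the Lyapunov envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov envelope bounds the true cost of subsystem plans that do not yet agree, and so allows distributed model predictive control (MPC) to stop early. We determine how close to the centralized global optimum such a controller can be guaranteed to come. We consider nonlinear plants with cost-scaled interconnecting signals and an envelope of gain $\gamma$, and agents that solve their local problems globally. With $K$ rounds of quadratically penalized local solves, a coordinator can guarantee a cost of at most

$$\left(1+\gamma\sqrt{2+2/K}\right)^2$$

times the optimum, together with nominal closed-loop stability on a sublevel set. This ratio is exact for every $K$ and $\gamma$. No coordinator that accesses the models only through penalized local solves has a better worst case, even with nonconvex, adaptive and randomized penalties. Improving on the limit $(1+\sqrt2\gamma)^2$ by any constant is NP-hard, even when all models are given and the subsystems have bounded size. Both lower bounds hold for incrementally dissipative plants.

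*Keywords:* Distributed MPC; Early termination; Lyapunov envelope; Oracle complexity; Hardness of approximation

## 1. Introduction

Coordinating subsystems by modifying their objectives is an old idea in multilevel control (Mesarović et al., 1970). In MPC, the sampling interval leaves room for only a few exchanges between the coordinator and the local solvers. The practical question is therefore what a small number of exchanges can guarantee.

Tang and Daoutidis (2021) addressed the stability part of this question. Using incremental dissipativity, they bounded the true plantwide cost by the predicted cost plus first- and second-order terms in the interconnection error. They called this bound a *Lyapunov envelope* and reduced it by block coordinate descent. Their theory covers nonlinear plants, but gives no bound on the loss relative to centralized MPC. They also raise the question of how the penalty function should be chosen.

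Related work gives the following kinds of guarantee.

- For linear plants, stability and performance under truncated optimization have been established by Giselsson and Rantzer (2014). Belgioioso et al. (2022) study stability under a communication budget.
- For nonlinear plants, stability with finitely many iterations is available through cooperative descent (Stewart et al., 2011) or local convergence of the optimizer (Pierer von Esch et al., 2026). Noroozi and Sharifi (2026) account for prediction mismatch with finite-step Lyapunov functions. These are stability results rather than global approximation ratios.
- For separable nonconvex problems, the Shapley–Folkman theorem gives global bounds (Aubin and Ekeland, 1976; Dubois-Taine and d'Aspremont, 2024). The error is additive and grows with the number of coupling constraints, which in plantwide MPC usually exceeds the number of agents.
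- Closest to our algorithm, Bonnans et al. (2022) apply the Frank–Wolfe method to a randomized relaxation and then sample the agents' decisions independently. Their error is additive and depends on the diameters of the agents' contribution sets.

In this paper we find the best ratio that an envelope allows. Let $\gamma$ be the gain of the envelope under the scaling of Section 2, and put

$$\rho(\theta)=\left(1+\gamma\sqrt{2+2\theta}\right)^2 .$$

Assuming global local solves, we show that $K$ rounds achieve the ratio $\rho(1/K)$ (Theorem 1). No choice of penalties achieves a smaller worst-case ratio in $K$ rounds (Theorem 2). Unless P = NP, even a centralized polynomial-time controller cannot improve on $\rho(0)$ by a constant (Theorem 3). Finally, on a plant with two subsystems, the original envelope iteration comes arbitrarily close to the one-round ratio $\rho(1)$ or exceeds it, whatever its tuning and iteration count (Proposition 1). We know of no earlier matching bounds of this kind for nonlinear distributed MPC.

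Several tools are borrowed. Independent sampling of local proposals is used by Bonnans et al. (2022), and charging its variance to a convex relaxation is in the spirit of Skutella (2001). We derandomize by conditional expectations (Raghavan, 1988). Hiding random directions behind staggered offsets goes back to Nemirovski (1994). What is new is a penalty schedule and a family of plants whose ratios coincide for every $K$, and a hiding argument that works against penalties of arbitrary shape.

Section 2 states the problem. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 examines the original iteration, and Section 6 concludes.

*Notations.* Subscripts $i,j$ index subsystems, superscripts $r$ index rounds, and $[t]$ denotes time. A signal without a time index is stacked over the horizon unless stated otherwise. Vector norms are Euclidean and matrix norms are spectral.

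## 2. Preliminaries and formulations

### 2.1. The plant and the MPC problem

The plant consists of $n$ subsystems

$$x_i[t+1]=f_i(x_i[t],u_i[t],w_i[t]),\qquad v_i[t]=h_i(x_i[t],u_i[t]), \tag{1}$$

connected by $w[t]=Hv[t]$. The diagonal blocks $H_{ii}$ are zero. The stage cost $\ell$ and terminal cost $\ell_{\rm f}$ are sums of subsystem costs $\ell_i$ and $\ell_{{\rm f}i}$. The state, input and terminal sets $\mathbb X,\mathbb U,\mathbb X_{\rm f}$ are products of subsystem sets.

**Assumption 1.**

1. The functions $f_i,h_i,\ell_i,\ell_{{\rm f}i}$ are continuous and vanish at the origin, and $\ell_i,\ell_{{\rm f}i}\ge g\|x_i\|^2$ for some $g>0$.
2. The set $\mathbb X$ is closed. The sets $\mathbb U$ and $\mathbb X_{\rm f}\subseteq\mathbb X$ are compact neighborhoods of the origin.
3. Some law $\kappa_{\rm f}:\mathbb X_{\rm f}\to\mathbb U$ keeps the interconnected plant in $\mathbb X_{\rm f}$ and satisfies $\ell_{\rm f}(x^+)\le \ell_{\rm f}(x)-\ell(x,\kappa_{\rm f}(x))$.

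Fix the measured state $x$ and a horizon $N$. Let $\Xi_i$ be the set of trajectories $\xi_i=(x_i,u_i,w_i,v_i)$ that start at the measured state and satisfy (1) and the local constraints, with $w_i$ free. Write

$$\phi_i(\xi_i)=\sum_{t=0}^{N-1}\ell_i(x_i[t],u_i[t])+\ell_{{\rm f}i}(x_i[N]),\qquad \phi=\sum_i\phi_i,\qquad \Xi=\prod_i\Xi_i .$$

The interconnecting part of $\xi_i$ is $y_i=[w_i;v_i]$. The interconnection error is

$$Ly=\sum_iL_iy_i:=w-Hv .$$

Centralized MPC has the value

$$V^*(x)=\min\{\phi(\xi):\xi\in\Xi,\ Ly=0\}.$$

We consider states at which this problem is feasible.

### 2.2. The Lyapunov envelope

Applying the inputs of $\xi\in\Xi$ to the interconnected plant produces the *consolidated* trajectory. Its horizon cost is denoted by $V^\circ(\xi)$. This cost depends only on the inputs, and is defined whether or not the consolidated states satisfy their constraints.

**Assumption 2.** We have $\|H\|\le1$, and $\|v_i\|^2\le\phi_i(\xi_i)$ for all $\xi_i\in\Xi_i$.

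This fixes the units of the interconnecting signals. It can be arranged by rescaling $v$ and $w$ whenever $\|h_i\|^2$ is bounded by a multiple of $\ell_i$.

**Assumption 3.** There is $\gamma>0$ such that, for every measured state and every $\xi\in\Xi$,

$$V^\circ(\xi)\le E(\xi):=\left(\phi(\xi)^{1/2}+\gamma\|Ly\|\right)^2. \tag{2}$$

We call $E$ the envelope and $\gamma$ its gain. Lemma 4 of Tang and Daoutidis (2021) derives from incremental dissipativity a bound of the form

$$V^\circ\le\phi+r_1\phi^{1/2}\|y-s\|+r_2\|y-s\|^2,\qquad s\in\ker L .$$

Taking $s=[Hv;v]$ gives (2) with $\gamma=\max(r_1/2,\sqrt{r_2})$. We denote by $\mathcal P_\gamma$ the class of MPC problems, of all dimensions, that satisfy Assumptions 1–3.

### 2.3. Coordination by penalties

**Definition 1** ($K$-round coordinator). The coordinator knows $H$, $\gamma$, $N$, the costs, the constraint sets and the measured state. It learns about the subsystem models only through $K$ rounds of the following exchange.

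1. It sends each agent a function $\varpi_i$, with values in $\mathbb R\cup\{+\infty\}$, that is bounded below by an affine function.
2. Agent $i$ returns a global minimizer of $\phi_i(\xi_i)+\varpi_i(y_i)$ over $\Xi_i$, or reports that no finite minimum is attained. Ties are resolved by a fixed rule applied to the set of minimizers.

The coordinator then outputs any input sequence in $\mathbb U^N$. Its choices may be randomized and may depend on all earlier replies. Its computing power is unlimited.

This includes the local problems of primal decomposition, dual decomposition, ADMM and the Lyapunov envelope algorithm, with either $\ell_1$ or $\ell_2$ penalties.

## 3. A coordinator that recombines proposals

The coordinator below stores all proposals and finally selects one for each agent. The selected proposals may come from different rounds.

### 3.1. Analysis of the proposals

Choose $c>0$ and weights $\omega_r>0$, and put $W_r=\omega_1+\dots+\omega_r$. Choose also

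$$\beta_1\ge\dots\ge\beta_K=1/W_K .$$

Starting from $z^0=0$, round $r$ computes

$$\xi_i^r\in\arg\min_{\xi_i\in\Xi_i}\ \phi_i(\xi_i)+c(1+\beta_r\omega_r)\|y_i\|^2+c\beta_r\langle z^{r-1},L_iy_i\rangle, \tag{3}$$

$$z^r=z^{r-1}+\omega_rLy^r. \tag{4}$$

After completing the square, (3) is a local MPC problem with a quadratic penalty around a target. Define

$$\bar y=\sum_{r=1}^K\frac{\omega_r}{W_K}y^r,\qquad \theta_K=\frac1{W_K}\sum_{r=1}^K\beta_r\omega_r^2 .$$

**Lemma 1** (Average quality of the proposals). *Suppose that $\|H\|\le1$. For every $\xi^*\in\Xi$ with $Ly^*=0$,*

$$\sum_{r=1}^K\frac{\omega_r}{W_K}\left(\phi(\xi^r)+c\|y^r\|^2\right)+\frac c2\|L\bar y\|^2\le\phi(\xi^*)+c(1+\theta_K)\|y^*\|^2. \tag{5}$$

**Proof.** Compare $\xi_i^r$ with $\xi_i^*$ in (3) and sum over $i$. Since $Ly^*=0$,

$$\phi(\xi^r)+c\|y^r\|^2+c\beta_r\left(\omega_r\|y^r\|^2+\langle z^{r-1},Ly^r\rangle\right)\le\phi(\xi^*)+c(1+\beta_r\omega_r)\|y^*\|^2. \tag{6}$$

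We have $\|Ly\|\le\|w\|+\|v\|\le\sqrt2\|y\|$. Hence (4) gives

$$\tfrac12\left(\|z^r\|^2-\|z^{r-1}\|^2\right)\le\omega_r\left(\omega_r\|y^r\|^2+\langle z^{r-1},Ly^r\rangle\right).$$

Because $\beta_r$ is nonincreasing and $z^K=W_KL\bar y$,

$$\sum_r\beta_r\left(\|z^r\|^2-\|z^{r-1}\|^2\right)\ge\beta_K\|z^K\|^2=W_K\|L\bar y\|^2 .$$

Multiplying (6) by $\omega_r/W_K$ and summing over $r$ now proves (5). □

### 3.2. Analysis of the recombined solution

An average of trajectories need not satisfy a nonlinear model, so we select among the proposals instead. For $i=1,\dots,n$ in turn, choose

$$r_i\in\arg\min_{1\le r\le K}\ \phi_i(\xi_i^r)+c\Big\|\sum_{j<i}L_jy_j^{r_j}+L_iy_i^r+\sum_{j>i}L_j\bar y_j\Big\|^2. \tag{7}$$

This step uses only the stored signals and costs.

**Lemma 2** (Recombination). *Suppose that $\|H\|\le1$. For $\xi=(\xi_1^{r_1},\dots,\xi_n^{r_n})$, the quantity $\phi(\xi)+c\|Ly\|^2$ is at most the left side of (5).*

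**Proof.** First draw the indices $r_i$ independently, with probabilities $\omega_r/W_K$. Since $H_{ii}=0$, the contributions of $w_i$ and $v_i$ to $L_iy_i$ are orthogonal. Thus $\|L_i\|\le1$. Independence gives

$$\begin{aligned}\mathbb E\|Ly\|^2&=\|L\bar y\|^2+\sum_i\mathbb E\|L_i(y_i-\bar y_i)\|^2\\&\le\|L\bar y\|^2+\mathbb E\|y\|^2-\|\bar y\|^2\\&\le\tfrac12\|L\bar y\|^2+\mathbb E\|y\|^2 .\end{aligned}$$

Both $\phi$ and $\|y\|^2$ are sums over agents. Therefore $\mathbb E(\phi+c\|Ly\|^2)$ is at most the left side of (5).

Given $r_1,\dots,r_{i-1}$ and $r_i=r$, the conditional expectation of $\phi+c\|Ly\|^2$ equals the objective in (7) plus terms independent of $r$. So no choice in (7) increases the conditional expectation. After $n$ choices it equals the realized value. □

### 3.3. The algorithm and its guarantees

**Algorithm 1.** Perform (3)–(4) for $K$ rounds. Then apply (7), and return $\xi$ and $E(\xi)$. Use one of the following schedules.

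| Schedule | $\omega_r$ | $\beta_r$ | $c$ |
|---|---|---|---|
| A: $K$ known in advance | $1$ | $1/K$ | $\gamma/\sqrt{2+2/K}$ |
| B: stop after any round | $r$ | $1/W_r$ | $\gamma/\sqrt2$ |

The minima in (3) exist because $\Xi_i$ is closed and nonempty, the inputs are bounded, and the penalty is coercive in $w_i$.

**Theorem 1** (Guarantee after $K$ rounds). *For every problem in $\mathcal P_\gamma$ and every feasible state $x$, Algorithm 1 returns*

$$V^\circ(\xi)\le E(\xi)\le\bar\rho\,V^*(x),$$

*where $\bar\rho=\rho(1/K)$ under schedule A and $\bar\rho=\rho(0)\left(1+\frac4{K+1}\right)$ under schedule B.*

**Proof.** Let $\xi^*$ be a centralized optimum. Assumption 2 gives

$$\|y^*\|^2=\|Hv^*\|^2+\|v^*\|^2\le2V^*.$$

By the Cauchy–Schwarz inequality and Lemmas 1 and 2,

$$E(\xi)\le\Big(1+\frac{\gamma^2}c\Big)\left(\phi(\xi)+c\|Ly\|^2\right)\le\Big(1+\frac{\gamma^2}c\Big)\big(1+2c(1+\theta_K)\big)V^*.$$

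Under schedule A, $\theta_K=1/K$, and both factors equal $1+\gamma\sqrt{2+2/K}$.

Under schedule B, the product is at most $\rho(0)(1+\theta_K)$. Also $\beta_r\omega_r^2\le2$, so $\theta_K\le2K/W_K=4/(K+1)$. □

To close the loop, we use the usual safeguard of suboptimal MPC (Scokaert et al., 1999). Let $\bar V>0$ be a level such that every plant trajectory with admissible inputs and horizon cost at most $\bar V$ satisfies the state and terminal constraints. Such a level exists, because these trajectories satisfy $g\|x[t]\|^2\le\bar V$ for all $t\le N$.

The controller stores a *plan*, consisting of an input sequence followed by $\kappa_{\rm f}$, and a cost bound $J$. Initially it uses the output of Algorithm 1, with $J[0]=E(\xi)$. At each later time it runs Algorithm 1 again and sets

$$J[t+1]=\min\{J[t]-\ell(x[t],u[t]),\ E(\xi)\}. \tag{8}$$

It adopts the new plan if the second term is smaller, and otherwise continues the stored plan.

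**Corollary 1** (Closed-loop stability and performance). *For a problem in $\mathcal P_\gamma$ with $\bar\rho V^*(x[0])\le\bar V$, the nominal closed loop satisfies all constraints and*

$$\sum_{t\ge0}\ell(x[t],u[t])\le\bar\rho\,V^*(x[0]).$$

*The origin is asymptotically stable and attracts all such initial states.*

**Proof.** We claim that the stored plan is admissible, reaches $\mathbb X_{\rm f}$ within $N$ steps and stays there, and has infinite-horizon cost at most $J[t]\le\bar V$.

A newly adopted plan has $V^\circ\le E\le\bar V$. It therefore satisfies the constraints, and Assumption 1 bounds its tail by its terminal cost. A retained plan inherits the claim. In particular, the centralized problem remains feasible.

Summing (8) and using $J\ge0$ proves the cost bound. It follows that $g\sum_t\|x[t]\|^2\le\bar\rho V^*(x[0])$, which gives convergence. Stability follows because $V^*\le\ell_{\rm f}$ on $\mathbb X_{\rm f}$. □

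## 4. Limits of coordination

### 4.1. Plants with several operating modes

Fix $N\ge2$, $\Lambda>0$, $R>0$ and $\eta\in(0,1)$. Subsystem $i$ has the state $x_i=(a_i,q_i)\in\mathbb R^2$. Its input set $\mathbb U_i$ is the ball of radius $R$, and $w_i$ has the same dimension as $u_i$. It has finitely many *modes* $(\alpha_{il},b_{il})\in\mathbb U_i\times[0,1]$. Its one-step dynamics are

$$\begin{aligned}a_i^+&=0,\qquad v_i=u_i,\\ q_i^+&=\|u_i\|+\gamma\|w_i-u_i\|+\min_l\big(\Lambda\|u_i-a_i\alpha_{il}\|+|a_i|\,b_{il}\big).\end{aligned} \tag{9}$$

Thus a subsystem must handle the load $a_i$ near one of its modes, and pays for any mismatch with its neighbors. The matrix $H$ is a permutation matrix with zero diagonal blocks. With $B=\Lambda R+1$, set

$$\ell_i=q_i^2+\eta a_i^2,\qquad \ell_{{\rm f}i}=\ell_i+B^2a_i^2,\qquad \mathbb X_i=\mathbb R^2,\qquad \mathbb X_{{\rm f}i}=[-1,1]\times[-B,B].$$

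**Lemma 3** (Admissibility). *These problems belong to $\mathcal P_\gamma$. For equal inputs $u_i$, their increments also satisfy*

$$\|\delta x_i^+\|^2_{M_i}-\|\delta x_i\|^2_{M_i}\le\|\delta w_i\|^2_{\Omega_{wi}}-\|\delta v_i\|^2_{\Omega_{vi}} \tag{10}$$

*with $M_i=\operatorname{diag}(2B^2,1)$, $\Omega_{wi}=2\gamma^2I$ and any $\Omega_{vi}\succeq0$, where $\|x\|_M^2=x^\top Mx$.*

**Proof.** Under $\kappa_{\rm f}=0$ we have $0\le q_i^+\le B|a_i|$. This gives invariance of $\mathbb X_{\rm f}$ and the required decrease of $\ell_{\rm f}$. The rest of Assumption 1 is immediate. Assumption 2 follows from $\|v_i[t]\|\le q_i[t+1]$.

Consolidation leaves $a$ and $v$ unchanged. It changes $q_i[t+1]$ by at most $\gamma\|w_i[t]-(Hv[t])_i\|$. The square root of the cost is a weighted Euclidean norm of the state trajectory, with unit weights on $q$. The triangle inequality gives (2).

Finally, $\delta a_i^+=0$, $\delta v_i=0$ and $|\delta q_i^+|\le\gamma\|\delta w_i\|+B|\delta a_i|$. Squaring gives (10). □

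In particular, the coupling condition $\Omega_v-2H^\top\Omega_wH\succ0$ of Tang and Daoutidis (2021) holds with an arbitrary margin.

From now on, $x_i[0]=(1,0)$. The stage cost at time 1 is $\|q[1]\|^2$, which is determined by $u[0]$. A lower bound on it therefore applies to the horizon cost and to the closed-loop cost under any later control.

**Lemma 4** (Reduction to modes). *Apply $u=u[0]$ to the interconnected plant and write $q=q[1]$. Let $l(i)$ attain the minimum in (9), and define*

$$\hat u_i=\alpha_{i,l(i)},\qquad \hat q_i=\|\hat u_i\|+\gamma\|(H\hat u)_i-\hat u_i\|.$$

*Then $\|u-\hat u\|\le\|q\|/\Lambda$. If $\Lambda\ge(1+2\gamma)/\eta$, then also $\|\hat q\|\le(1+\eta)\|q\|$.*

**Proof.** The first claim follows from $q_i\ge\Lambda\|u_i-\hat u_i\|$. For the second,

$$\hat q_i\le q_i+(1+\gamma)\|u_i-\hat u_i\|+\gamma\|(H(u-\hat u))_i\|.$$

Taking norms gives $\|\hat q\|\le\|q\|+(1+2\gamma)\|u-\hat u\|$. □

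### 4.2. Analysis of a single round

A local trajectory is determined by $y_i$. Since $a_i[t]=0$ for $t\ge1$ and $N\ge2$, the set $Y$ of feasible $y_i$ does not depend on the modes. Dropping the index $i$, the local cost is

$$\min_l\big(\sigma(y)+\Lambda\|u[0]-\alpha_l\|+b_l\big)^2+\chi(y),$$

where

$$\sigma(y)=\|u[0]\|+\gamma\|w[0]-u[0]\|,\qquad \chi(y)=\eta+\sum_{t=2}^Nq[t]^2 .$$

Neither $\sigma$ nor $\chi$ depends on the modes. For a penalty $\varpi$, define the value of a mode by

$$G(\alpha,b)=\inf_{y\in Y}\left\{\big(\sigma(y)+\Lambda\|u[0]-\alpha\|+b\big)^2+\chi(y)+\varpi(y)\right\}.$$

If $\varpi\equiv+\infty$ on $Y$, the reply is independent of the modes. Otherwise $G$ is finite, because $u$ is bounded, the cost grows quadratically in $w$, and $\varpi$ has an affine lower bound.

The next lemma shows that a small offset hides a random mode, whatever the shape of $\varpi$.

**Lemma 5** (Screening). *Fix $\varpi$ with $G$ finite, and let $b\ge0$ and $b'\ge b+\eta$. If $\alpha$ and $\alpha'$ are each uniform on $\mathbb A=\{\pm m^{-1/2}\}^m$, then*

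$$\Pr\{G(\alpha,b)\ge G(\alpha',b')\}\le\frac{72\Lambda^2}{\eta^2\sqrt m}.$$

**Proof.** For any two modes,

$$b_1+\Lambda\|\alpha_1-\alpha_2\|<b_2\quad\Longrightarrow\quad G(\alpha_1,b_1)<G(\alpha_2,b_2). \tag{11}$$

Indeed, the nonnegative expressions inside the square then differ by at least a fixed positive amount for all $y$, and so do their squares.

Let $S\subseteq\mathbb A$ contain at least half the points, and let $D_S$ be the Hamming distance from a uniform point to $S$. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr\{D_S\le\mathbb ED_S-t\}\le e^{-2t^2/m}.$$

Taking $t=\mathbb ED_S$ shows that $\mathbb ED_S\le\sqrt m$. The squared Euclidean distance to $S$ is $4D_S/m$. By Markov's inequality, the Euclidean distance exceeds $\tau=\eta/(3\Lambda)$ with probability at most $4/(\tau^2\sqrt m)$.

Let $\mu$ be a median of $G(\cdot,b+\eta/2)$ on $\mathbb A$. Outside an event of the stated probability, $\alpha$ is within $\tau$ of a point with value at most $\mu$, and $\alpha'$ is within $\tau$ of a point with value at least $\mu$. Two applications of (11) give $G(\alpha,b)<\mu<G(\alpha',b')$. □

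### 4.3. The exact value of K rounds

We now give the plant one good mode and $K$ decoys. Subsystems that choose the same decoy send opposite signals, while different decoys give nearly orthogonal signals. Lemma 5 limits the coordinator to one new decoy per round.

**Theorem 2** (Optimality of Algorithm 1). *Fix $\gamma>0$, $K\ge1$, $N\ge2$ and $\varepsilon\in(0,1)$. For every $K$-round coordinator there is a plant of the form (9) on which, with probability at least $1-\varepsilon$,*

$$\|q[1]\|^2\ge\big(\rho(1/K)-\varepsilon\big)V^*(x[0]).$$

*Consequently, the smallest worst-case ratio $\mathbb E V^\circ/V^*$ over $\mathcal P_\gamma$ attainable by a $K$-round coordinator is exactly $\rho(1/K)$.*

**Proof.** *Step 1: construction.* Choose $0<\eta<1/(2K)$ so small that

$$\frac{\rho(1/K-2\eta)}{(1+\eta)^2\big(\eta+(1+K\eta)^2\big)}\ge\rho(1/K)-\varepsilon. \tag{12}$$

Then fix $R=1$, an integer $n\ge1/\eta$, and

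$$\Lambda>\max\left\{(1+2\gamma)/\eta,\ 2\sqrt{n\rho(1)}\right\}.$$

The integer $d$ will be chosen last. Put $m=(n-1)d$. The input $u_i\in\mathbb R^m$ has a block $u_{ij}\in\mathbb R^d$ for each $j\ne i$, and the interconnection is $w_{ij}=v_{ji}$.

For $i<j$ and $1\le l\le K+1$, draw the blocks $\alpha_{ijl}$ independently and uniformly from $\{\pm m^{-1/2}\}^d$. Set

$$\alpha_{jil}=-\alpha_{ijl}\quad(l\le K),\qquad \alpha_{ji,K+1}=\alpha_{ij,K+1}.$$

Mode $l$ of subsystem $i$ is $\alpha_{il}=(\alpha_{ijl})_{j\ne i}$, with offset $b_{il}=(l-1)\eta$. Each $\alpha_{il}$ is uniform on $\mathbb A$, and modes with different indices $l$ are independent. The coordinator's initial data do not depend on these draws.

If all subsystems use mode $K+1$ and then apply zero input, there is no mismatch. Hence

$$V^*\le n\big(\eta+(1+K\eta)^2\big). \tag{13}$$

*Step 2: the last mode stays hidden.* Fix the coordinator's random seed. Consider a *censored run*, in which the agents answer round $r$ using only modes $1,\dots,r$. Its penalties in round $r$ depend only on modes with index below $r$.

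Condition on those modes and apply Lemma 5 to mode $r$ and each later mode. A union bound covers all agents and rounds. Except with probability

$$72\,nK^2\Lambda^2/(\eta^2\sqrt m),$$

in every query with finite $G$, each omitted mode has a strictly larger value than mode $r$.

Deleting modes of nonminimal value changes neither the set of minimizers nor the trajectories at those minimizers. So every censored reply is the true reply to the same query. By induction over rounds, the true and censored runs coincide.

The censored output $u=u[0]$ is independent of mode $K+1$. Thus $\mathbb E\langle u_i,\alpha_{i,K+1}\rangle^2\le1/m$. Also,

$$\|u_i-\alpha_{i,K+1}\|\ge1-\langle u_i,\alpha_{i,K+1}\rangle .$$

Except with probability $4n/m$, it follows that

$$\|u_i-\alpha_{i,K+1}\|\ge\tfrac12\quad\text{for all }i. \tag{14}$$

Finally, for $l\ne l'$, the product $\langle\alpha_{ijl},\alpha_{ijl'}\rangle$ has mean zero and variance $1/((n-1)^2d)$. By Chebyshev's inequality, except with probability $n^2K^2/(\eta^2d)$,

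$$|\langle\alpha_{ijl},\alpha_{ijl'}\rangle|\le\frac\eta{n-1}\quad\text{for all }i\ne j\text{ and distinct }l,l'\le K. \tag{15}$$

Choose $d$ so that these three failure probabilities sum to at most $\varepsilon$. Assume that none of the failures occurs.

*Step 3: every assignment of decoys is costly.* We claim that

$$\|q[1]\|^2\ge\frac{n\,\rho(1/K-2\eta)}{(1+\eta)^2}. \tag{16}$$

This is clear if $\|q[1]\|^2>n\rho(1)$. Otherwise Lemma 4 gives $\|u-\hat u\|<1/2$, so (14) forces $l(i)\le K$ for every $i$. Let $\nu_l$ be the fraction of subsystems with $l(i)=l$.

If $l(i)=l(j)$, then $\|\hat u_{ji}-\hat u_{ij}\|^2=4/(n-1)$. If not, this quantity is at least $(2-2\eta)/(n-1)$ by (15). Therefore

$$\|(H\hat u)_i-\hat u_i\|^2\ge2-2\eta+2\,\frac{n\nu_{l(i)}-1}{n-1}\ge2+2(\nu_{l(i)}-2\eta).$$

Since $\|\hat u_i\|=1$, we obtain

$$\|\hat q\|^2\ge n\sum_{l=1}^K\nu_l\,\rho(\nu_l-2\eta).$$

With $A=2-4\eta>0$, the summand is

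$$\nu+2\gamma\nu\sqrt{A+2\nu}+\gamma^2\nu(A+2\nu).$$

It is convex for $\nu\ge0$, because $(\nu\sqrt{A+2\nu})''=(2A+3\nu)(A+2\nu)^{-3/2}$. Jensen's inequality gives $\|\hat q\|^2\ge n\rho(1/K-2\eta)$, and Lemma 4 yields (16).

*Step 4: conclusion.* By (12), (13) and (16), the asserted inequality holds for each seed with probability at least $1-\varepsilon$ over the plant. There are finitely many plants in the construction. Averaging gives one on which it holds with probability at least $1-\varepsilon$ over the seed. Letting $\varepsilon\to0$ and using Theorem 1 proves the last statement. □

### 4.4. The limit for centralized computation

Theorem 2 leaves open whether exchanging sensitivities or whole models could give a ratio below $\rho(0)$. We use the following form of the hardness of Label Cover. It follows from the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), applied to bounded-occurrence formulas as in Feige (1998).

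> For every $\eta>0$ there is an integer $D$ for which the following problem is NP-hard. The input is a bipartite graph with degrees between $1$ and $D$, and a set of at most $D$ labels for each vertex. Each edge $ij$ has maps $\pi_{ij},\pi_{ji}$ from the labels of $i$ and $j$, respectively, to $\{1,\dots,D\}$. A labeling $l$ satisfies the edge if $\pi_{ij}(l(i))=\pi_{ji}(l(j))$. One must distinguish instances in which some labeling satisfies every edge from those in which every labeling satisfies at most a fraction $\eta$ of the edges.

**Theorem 3** (Computational threshold). *Fix a rational $\gamma>0$, $N\ge2$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm, given the full model of a plant (9), always returns a first input that can be continued at total cost at most $(\rho(0)-\varepsilon)V^*$. This holds even when the dimensions, number of modes and number of neighbors of each subsystem are bounded in terms of $\gamma$ and $\varepsilon$.*

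**Proof.** Choose a rational $\eta>0$ with

$$\rho(0)\frac{1-\eta}{(1+\eta)^3}>\rho(0)-\varepsilon .$$

Take a Label Cover instance for this $\eta$, and put $R=D$ and $\Lambda=(1+2\gamma)/\eta$.

Create one subsystem for each vertex. It has a block $u_{ij}\in\mathbb R^D$ for each neighbor $j$, and $w_{ij}=v_{ji}$. Each label $l$ gives a mode with zero offset, whose block $j$ is the standard basis vector with index $\pi_{ij}(l)$. Let $\Delta_i$ be the degree of $i$, and put $T=\sum_i\Delta_i\ge n$.

If a labeling satisfies all edges, its modes have no mismatch and give $q_i[1]=\sqrt{\Delta_i}$. Hence $V^*\le(1+\eta)T$.

In the other case, take any input and the labeling given by Lemma 4. Let $k_i\le\Delta_i$ be the number of unsatisfied edges at $i$. Then

$$\hat q_i=\sqrt{\Delta_i}+\gamma\sqrt{2k_i}\ge\sqrt{\rho(0)k_i},\qquad \sum_ik_i\ge(1-\eta)T.$$

Every input therefore satisfies

$$\|q[1]\|^2\ge\frac{\rho(0)(1-\eta)}{(1+\eta)^2}\,T>(\rho(0)-\varepsilon)(1+\eta)T.$$

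The gap is a fixed multiple of $T$. Evaluating $\|q[1]\|^2$ approximately at the algorithm's output would thus distinguish the two cases. □

### 4.5. Remarks on the bounds

**Remark 1** (Inexact local solves). Suppose that feasible solutions of (3) have objective errors summing to $\epsilon_r$ in round $r$. The same proof adds $\sum_r\omega_r\epsilon_r/W_K$ to the right side of (5). On the plants of Theorem 3, each local problem is a minimum of at most $D$ convex programs of bounded size, and $V^*\ge\eta n$. Algorithm 1 therefore reaches $\rho(0)+\varepsilon$ on these plants in polynomial time, for every fixed $\varepsilon>0$.

**Remark 2** (Warm starts). For any $s\in\ker L$, one may replace $y$ by $y-s$ in Lemmas 1 and 2. This gives

$$E(\xi)\le(1+\gamma^2/c)\left(V^*+c(1+\theta_K)\|y^*-s\|^2\right).$$

If $\|y^*-s\|^2\le\lambda^2V^*$ for a known $\lambda>0$, choosing $c=\gamma/(\lambda\sqrt{1+\theta_K})$ gives the ratio $(1+\gamma\lambda\sqrt{1+\theta_K})^2$.

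**Remark 3** (Scope). The lower bounds use nonsmooth nonlinear plants. In Theorem 2, their size grows with $K$ and $1/\varepsilon$, and the coordinator has no information from earlier queries. The bounds do not restrict linear–quadratic MPC, where convex methods approach ratio 1. The exact ratio $\rho(1/K)$ is attained with $K$ known in advance. For interruption at an unknown round, Theorems 1 and 2 determine the limit and the order $1/K$, but not the coefficient of $1/K$.

## 5. Case study

### 5.1. System description

We examine the iteration of Tang and Daoutidis (2021, Eqs. (50)–(51)), with Euclidean norms as stated there. In our notation it is

$$\begin{aligned}\xi_i^{r+1}&\in\arg\min_{\xi_i\in\Xi_i}\ \phi_i(\xi_i)+p_1\|y_i-s_i^r\|+p_2\|y_i-s_i^r\|^2,\\ s^{r+1}&=\operatorname{proj}_{\ker L}\,y^{r+1}.\end{aligned} \tag{17}$$

Take two subsystems (9) with scalar signals, $w_1=v_2$, $w_2=v_1$, $R=1$ and $\Lambda=1+2\gamma$. Subsystem 1 has the modes $(1,0)$ and $(-1,\eta)$. Subsystem 2 has the modes $(-1,0)$ and $(1,\eta)$.

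The subsystems benefit from agreeing on a sign, but have slight opposite preferences. The inputs $u_1[0]=u_2[0]=1$ show that

$$V^*\le2\eta+1+(1+\eta)^2. \tag{18}$$

We initialize (17) with the trajectory of $\kappa_{\rm f}=0$, so $s^0=0$.

### 5.2. Results

**Proposition 1** (The original iteration). *On this plant, for every $p_1\ge0$ and $p_2>0$, every iterate of (17) has $V^\circ\ge2\rho(1)$. Its worst-case ratio over $\mathcal P_\gamma$ is therefore at least $\rho(1)$, for any tuning and any number of iterations.*

**Proof.** We show by induction that $s^r$ vanishes at times $t\ge1$, and that at time 0,

$$s_1^r=-s_2^r=[-\varsigma;\varsigma]\quad\text{for some }\varsigma\ge0 .$$

Given such a target, the agents' signals vanish for $t\ge1$, since this minimizes both $\chi$ and the penalty. For agent 1 at time 0, write $\zeta=(u-w)/2$. Then

$$\sigma=|u|+2\gamma|\zeta|,\qquad \|y_1-s_1^r\|^2=2(u-\zeta)^2+2(\zeta-\varsigma)^2 .$$

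The map $(u,\zeta)\mapsto(|u|,|\zeta|)$ preserves $\sigma$ and does not increase the penalty. Moreover,

$$\big||u|-1\big|=\min(|u-1|,|u+1|).$$

Any point evaluated in the second mode is therefore strictly worse than its image evaluated in the first mode.

The objective for the first mode is strictly convex, so the minimizer is unique. Its image under the map is no worse, and hence the minimizer has $\zeta\ge0$. Agent 2 solves the same problem with all signs reversed, so $y_2=-y_1$. Projection onto $\ker L$ gives a target of the asserted form with $\varsigma=\zeta$. This completes the induction.

Thus $u_2[0]=-u_1[0]$ at every iteration. On the interconnected plant,

$$q_i[1]\ge(1+2\gamma)|u_i[0]|+\Lambda(1-|u_i[0]|)=1+2\gamma .$$

Hence $V^\circ\ge2\rho(1)$. Letting $\eta\to0$ in (18) proves the last statement. □

For $\gamma=1/4$, the bounds take the following values.

| Method | Worst-case cost ratio over $\mathcal P_\gamma$ |
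|---|---|
| Iteration (17), any tuning and iteration count | at least $2.250$ |
| Best coordinator, $K=1$ | $2.250$ |
| Best coordinator, $K=2$ | $2.054$ |
| Best coordinator, $K=3$ | $1.983$ |
| Best coordinator, $K=10$ | $1.879$ |
| Any polynomial-time controller, if P ≠ NP | at least $1.832$ |

## 6. Conclusions

For nonlinear plants with a scaled Lyapunov envelope of gain $\gamma$ and globally solved local problems, the best guarantee after $K$ rounds of penalized solves is $(1+\gamma\sqrt{2+2/K})^2$ times the centralized optimum. Quadratic penalties suffice to attain it, provided that the coordinator accumulates the interconnection errors and recombines proposals from different rounds. No other choice of penalty improves this worst case. Further rounds reduce the coefficient of $\gamma$ from $2$ towards $\sqrt2$, and going below $\sqrt2$ is NP-hard even for a centralized controller.

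## References

Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., 1998. Proof verification and the hardness of approximation problems. J. ACM 45 (3), 501–555.

Aubin, J.-P., Ekeland, I., 1976. Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. 1 (3), 225–245.

Belgioioso, G., Liao-McPherson, D., Hudoba de Badyn, M., Pelzmann, N., Lygeros, J., Dörfler, F., 2022. Stability and robustness of distributed suboptimal model predictive control. arXiv:2211.07341.

Bonnans, J.F., Liu, K., Oudjane, N., Pfeiffer, L., Wan, C., 2022. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366.

Dubois-Taine, B., d'Aspremont, A., 2024. Frank-Wolfe meets Shapley-Folkman: a systematic approach for solving nonconvex separable problems with linear constraints. arXiv:2406.18282.

Feige, U., 1998. A threshold of ln n for approximating set cover. J. ACM 45 (4), 634–652.

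Giselsson, P., Rantzer, A., 2014. On feasibility, stability and performance in distributed model predictive control. IEEE Trans. Autom. Control 59 (4), 1031–1036.

McDiarmid, C., 1989. On the method of bounded differences. In: Surveys in Combinatorics. Cambridge University Press, pp. 148–188.

Mesarović, M.D., Macko, D., Takahara, Y., 1970. Theory of Hierarchical, Multilevel, Systems. Academic Press.

Nemirovski, A., 1994. On parallel complexity of nonsmooth convex optimization. J. Complexity 10 (4), 451–463.

Noroozi, N., Sharifi, M., 2026. Distributed model predictive control via finite-step control Lyapunov functions. arXiv:2608.22382.

Pierer von Esch, M., Völz, A., Graichen, K., 2026. Asynchronous sensitivity-based distributed NMPC. arXiv:2607.03412.

Raghavan, P., 1988. Probabilistic construction of deterministic algorithms: approximating packing integer programs. J. Comput. Syst. Sci. 37 (2), 130–143.

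Raz, R., 1998. A parallel repetition theorem. SIAM J. Comput. 27 (3), 763–803.

Scokaert, P.O.M., Mayne, D.Q., Rawlings, J.B., 1999. Suboptimal model predictive control (feasibility implies stability). IEEE Trans. Autom. Control 44 (3), 648–654.

Skutella, M., 2001. Convex quadratic and semidefinite programming relaxations in scheduling. J. ACM 48 (2), 206–242.

Stewart, B.T., Wright, S.J., Rawlings, J.B., 2011. Cooperative distributed model predictive control for nonlinear systems. J. Process Control 21 (5), 698–704.

Tang, W., Daoutidis, P., 2021. Coordinating distributed MPC efficiently on a plantwide scale: the Lyapunov envelope algorithm. Comput. Chem. Eng. 155, 107532.
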